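# ONE MEDIAN PER CLUSTER SUFFICES FOR LEARNING-AUGMENTED $k$-MEDIAN OF LINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-median of lines problem asks for $k$ points with the least total distance to $n$ given lines in $\mathbb{R}^d$. The paper *Learning-Augmented Algorithm for $k$-Median of Lines Clustering* (the "source paper") derives a $(1+O(\alpha))$-approximation from stable predicted labels with error rate $\alpha<1/2$. It uses sampling, anchor sets, clipping and repetition. We show that all four can be omitted: the 1-medians of the predicted clusters already form a $(1+\frac{4\alpha}{1-2\alpha})$-approximation. The proof is one short lemma, adapted from a robustness argument for medians of points due to Barak, Gupta and Talgam-Cohen. We keep the source paper's hypotheses and its exact 1-median subroutine, whose cost for $d\ge 3$ is taken as given, as it is there. The algorithm is deterministic, does not need to know $\alpha$, and improves both the ratio and the running time.

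## 1 INTRODUCTION

Center-based clustering summarizes a data set by a few representative points. When the data items are lines, one of its standard tools fails. Two points can both be close to a line and still be far from each other, so a center that serves most of a cluster well may be far from the optimal center.

The source paper addresses this with predicted labels and a stability condition (Definition 2 below). Its main result, stated in its Theorems 1 and 2, is a randomized near-linear-time algorithm that achieves the ratio
$$1+\frac{12\alpha+40\alpha^2-32\alpha^3}{(1-\alpha)(1-2\alpha)}=1+\kappa\cdot\frac{4\alpha}{1-2\alpha},\qquad \kappa=\frac{3+10\alpha-8\alpha^2}{1-\alpha}\ge 3,$$
with probability $1-\theta$. We give a short proof of this result with $\kappa$ replaced by $1$.

Table 1: Guarantees under $\alpha$-stability. Every row charges $O(m\log m)$ for a 1-median of $m$ lines.

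| Euclidean space | Approximation | Time | Reference |
|:---:|:---:|:---:|:---:|
| Low dimension | $1+\kappa\frac{4\alpha}{1-2\alpha}$ | $O(\frac{1}{(1-2\alpha)^2}n\log n\ln\frac k\theta)$ | Source paper |
| Any dimension | $1+\kappa\frac{4\alpha}{1-2\alpha}$ | $O(\frac{9^d}{(1-2\alpha)^2}n\log n\ln\frac k\theta)$ | Source paper |
| Low dimension | $1+\frac{4\alpha}{1-2\alpha}$ | $O(n\log n)$ | Theorems 1 and 2 |
| Any dimension | $1+\frac{4\alpha}{1-2\alpha}$ | $O(nd+n\log n)$ | Theorem 2 |

**The learning-augmented setting.** Besides the set $L$ of lines, the algorithm receives a partition $\{L_1,\dots,L_k\}$ of $L$, called the auxiliary clustering. It has *error rate* $\alpha$ if some optimal clustering $\{L_1^*,\dots,L_k^*\}$ satisfies
$$|L_i\cap L_i^*|\ge(1-\alpha)\max(|L_i|,|L_i^*|)\qquad\text{for every } i. \tag{1}$$

### 1.1 MOTIVATION

Lines model viewing rays in computer vision and records with one missing entry in data analysis (Marom & Feldman, 2019; Lotan et al., 2022). Given noisy labels for such data, the first method one would try is to fit one center to each label. The source algorithm does compute a 1-median of each $L_i$, but uses it only to choose the radius $r$ of an anchor set. We show that it could stop there.

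### 1.2 OUR CONTRIBUTIONS

- We replace the source paper's chain of nine lemmas with one deterministic estimate, Lemma 4.
- We use stability only for the $k$ sets $L_i$ themselves, although it is assumed for all their large subsets.

**Theorem 1.** *Given $n$ lines in $\mathbb{R}^2$ and an $\alpha$-stable auxiliary clustering with error rate $\alpha<1/2$, Algorithm 1 deterministically returns a $(1+\frac{4\alpha}{1-2\alpha})$-approximation for the $k$-median of lines problem in time $O(n\log n)$.*

**Theorem 2.** *Under the same hypotheses in $\mathbb{R}^d$, for any $d$, Algorithm 1 achieves the same ratio with one 1-median computation per auxiliary cluster. If a 1-median of $m$ lines is charged $O(m\log m)$ time, as in the source paper, the running time is $O(nd+n\log n)$.*

The source paper introduces stability in its preliminaries and uses it to prove its Lemma 9, without repeating it in its theorem statements. Appendix A confirms that it must be read as part of those statements: without it, constant-factor approximation is NP-hard even in the plane. The proofs of Theorems 1 and 2 do not use the appendix.

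### 1.3 RELATED WORK

**Line-based clustering.** Gao et al. (2010) gave approximation algorithms for $k$-center of lines with $k=2,3$. Perets (2011) studied the $k$-median objective and supplied the 1-median routine used in the source paper. Marom & Feldman (2019) and Lotan et al. (2022) built coresets for lines and for sets of lines.

**Learning-augmented algorithms for clustering.** Ergun et al. (2022) and Gamlath et al. (2022) studied the clustering of points with noisy labels. For $k$-median under (1), Nguyen et al. (2023) sample a point, discard the points farthest from it, and take the median of the rest. The source paper carries this scheme over to lines. Huang et al. (2025) and Cheng et al. (2026) improved the ratio for points by searching grids of candidate centers.

**Robustness of the median.** The geometric median has breakdown point $1/2$ (Lopuhaä & Rousseeuw, 1991). The closest work to ours is Barak et al. (2024, Lemma 2, Theorem 3 and Corollary 4). They prove that if an $\alpha$-fraction of a point set in a metric space is corrupted, the median of the corrupted set is a $(1+\frac{4\alpha}{1-2\alpha})$-approximation for the original set. The calculation in Lemma 4, including its constant, follows theirs. Their theorem does not cover lines, because it uses the triangle inequality in two ways. Our observation is that one use remains valid for lines, and the other is exactly what stability provides.

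## 2 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$. For a line $\ell$ and a point $c$, put $\delta(\ell,c)=\min_{p\in\ell}\|p-c\|$. For a set $S$ of lines and a finite set $C$ of points, put $\Delta(S,C)=\sum_{\ell\in S}\min_{c\in C}\delta(\ell,c)$, and abbreviate $\Delta(S,\{c\})$ to $\Delta(S,c)$. A *1-median* of $S$ is any minimizer of $\Delta(S,\cdot)$ over $\mathbb{R}^d$.

If $p$ is the point of $\ell$ nearest to $y$, then $\delta(\ell,x)\le\|x-p\|\le\|x-y\|+\delta(\ell,y)$. By symmetry,
$$|\delta(\ell,x)-\delta(\ell,y)|\le\|x-y\|. \tag{2}$$

**Definition 1** ($k$-median of lines). *The input is a set $L$ of $n$ lines in $\mathbb{R}^d$ and an integer $k\ge1$. The task is to minimize $\Delta(L,C)$ over sets $C\subset\mathbb{R}^d$ of at most $k$ points.*

Let $c_i^*$ be the center of the optimal cluster $L_i^*$ in (1), and let $\tau_i=\Delta(L_i^*,c_i^*)$. The optimal cost is $\tau=\sum_i\tau_i$. The next definition restates Definition 2 of the source paper.

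**Definition 2** ($\alpha$-stability). *An auxiliary clustering with error rate $\alpha$ is $\alpha$-stable if, whenever $i\in[k]$ and $c$ is a 1-median of a set $S\subseteq L_i$ with $|S|\ge\lceil(1-\alpha)|L_i|\rceil$,*
$$\|c-c_i^*\|\le\delta(\ell,c)+\delta(\ell,c_i^*)\qquad\text{for all }\ell\in S\cap L_i^*.$$

## 3 THE LEARNING-AUGMENTED ALGORITHM FOR $k$-MEDIAN OF LINES

### 3.1 OVERVIEW OF THE ALGORITHM

---

**Algorithm 1** One median per cluster

**Input:** An auxiliary clustering $\{L_1,\dots,L_k\}$ of $L$.

1. For each $i\in[k]$, compute a 1-median $\hat c_i$ of $L_i$.
2. Return $\hat C=\{\hat c_1,\dots,\hat c_k\}$.

---

Moving a center from $c_i^*$ to $\hat c_i$ cannot increase the cost of $L_i$. The increase on $L_i^*$ is therefore at most the number of mislabeled lines times the length of the move. Stability bounds that length.

### 3.2 LOW-DIMENSIONAL EUCLIDEAN SPACE

We use one external result, and only for the running time. It is the one on which the source paper also relies.

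**Theorem 3** (Perets, 2011, Lemma 4.2.3, as cited in the source paper). *A 1-median of $m$ lines in $\mathbb{R}^2$ can be computed in time $O(m\log m)$.*

The following lemma holds in every dimension.

**Lemma 4.** *If the auxiliary clustering is $\alpha$-stable with error rate $\alpha<1/2$, then $\Delta(L_i^*,\hat c_i)\le\big(1+\frac{4\alpha}{1-2\alpha}\big)\tau_i$ for every $i\in[k]$.*

*Proof.* Put $D=\|\hat c_i-c_i^*\|$, $Q=L_i\cap L_i^*$ and $m=\max(|L_i|,|L_i^*|)$. For a set $S$ of lines, let $g(S)=\Delta(S,\hat c_i)-\Delta(S,c_i^*)$.

By (1), $|Q|\ge(1-\alpha)m$, so each of $L_i$ and $L_i^*$ has at most $\alpha m$ lines outside $Q$. By (2), adding or removing one line changes $g$ by at most $D$. Also $g(L_i)\le0$, because $\hat c_i$ is a 1-median of $L_i$. Passing from $L_i$ to $Q$ and then to $L_i^*$ gives
$$g(Q)\le\alpha mD\qquad\text{and}\qquad g(L_i^*)\le2\alpha mD. \tag{3}$$

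Apply Definition 2 with $S=L_i$ and $c=\hat c_i$, and sum over $\ell\in Q$:
$$(1-\alpha)mD\le\Delta(Q,\hat c_i)+\Delta(Q,c_i^*)=g(Q)+2\Delta(Q,c_i^*)\le\alpha mD+2\tau_i.$$
Hence $mD\le\frac{2\tau_i}{1-2\alpha}$. By (3), $\Delta(L_i^*,\hat c_i)-\tau_i=g(L_i^*)\le\frac{4\alpha}{1-2\alpha}\tau_i$. $\square$

*Proof of Theorem 1.* The sets $L_i^*$ partition $L$, so Lemma 4 gives
$$\Delta(L,\hat C)\le\sum_{i=1}^k\Delta(L_i^*,\hat c_i)\le\Big(1+\frac{4\alpha}{1-2\alpha}\Big)\tau. \tag{4}$$
By Theorem 3 and $\sum_i|L_i|=n$, the running time is $O(n\log n)$. $\square$

### 3.3 EXTENSION TO HIGH DIMENSIONS

*Proof of Theorem 2.* The derivation of (4) does not use the dimension. Reading the input takes $O(nd)$ time. The only other work is one 1-median computation for each $L_i$, which totals $O(n\log n)$ at the stated charge. $\square$

**Remark (the subroutine for $d\ge3$).** The source paper applies the bound of Theorem 3 in every dimension. We know of a justification only in the plane, and we do not prove one for $d\ge3$. In those dimensions, the time bounds of both papers are relative to this subroutine. Three facts limit our dependence on it.

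- Every 1-median that Algorithm 1 computes is also computed by the source algorithm. Algorithm 1 is therefore at least as fast under any implementation of the subroutine.
- A subroutine taking $O(9^d m\log m)$ time would still give the source paper's time bound.
- By (2), replacing each $\hat c_i$ with a point within distance $\varepsilon$ adds at most $n\varepsilon$ to the cost.

## 4 CONCLUSIONS

Under the source paper's hypotheses, the medians of the predicted clusters are already a $(1+O(\alpha))$-approximation. The proof needs only their optimality, inequality (2), and one application of stability per cluster, and it is the same in every dimension. It would be useful to find weaker conditions than stability that give a similar guarantee.

## REFERENCES

Anonymous. Learning-augmented algorithm for $k$-median of lines clustering. Manuscript (the source paper).

Z. Barak, A. Gupta, and I. Talgam-Cohen. MAC advice for facility location mechanism design. arXiv:2403.12181, 2024.

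K. Cheng, S. Song, G. Mo, and H. Ding. Sample-and-search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.

J. C. Ergun, Z. Feng, S. Silwal, D. P. Woodruff, and S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.

B. Gamlath, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.

J. Gao, M. Langberg, and L. J. Schulman. Clustering lines in high-dimensional space: Classification of incomplete data. *ACM Transactions on Algorithms*, 2010.

J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu, and J. Wang. New algorithms for the learning-augmented $k$-means problem. *ICLR*, 2025.

S.-Y. Kuo and W. K. Fuchs. Efficient spare allocation for reconfigurable arrays. *IEEE Design & Test of Computers*, 1987.

H. P. Lopuhaä and P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics*, 1991.

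S. Lotan, E. E. Sanches Shayda, and D. Feldman. Coreset for line-sets clustering. *NeurIPS*, 2022.

Y. Marom and D. Feldman. $k$-means clustering of lines for big data. *NeurIPS*, 2019.

T. Nguyen, A. Chaturvedi, and H. L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*, 2023.

T. Perets (also spelled Peretz). *Clustering of lines*. M.Sc. thesis, The Open University of Israel, 2011.

## A STABILITY CANNOT BE DROPPED

This appendix explains why the theorems carry a stability hypothesis. It is not part of their proof.

**Proposition 5.** *Fix $d\ge2$, $\alpha\in(0,1/2)$ and an integer $\rho\ge1$. Given pairwise non-parallel lines in $\mathbb{R}^d$ and an auxiliary clustering promised only to have error rate $\alpha$, it is NP-hard to find a $\rho$-approximate solution.*

*Proof.* It suffices to treat $d=2$, since projecting the centers onto a plane that contains all the lines increases no distance to a line.

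We reduce from constrained bipartite vertex cover, which is NP-complete (Kuo & Fuchs, 1987). Its input is a bipartite graph with edge set $\emptyset\ne E\subseteq[N]\times[N]$ and budgets $k_1,k_2\in[N]$. It asks for a vertex cover with at most $k_1$ left vertices and at most $k_2$ right vertices. Set
$$k=k_1+k_2,\quad T=k(|E|+1),\quad M=\lceil144k\rho T/\alpha\rceil,\quad W=7N^2\rho T,\quad \varepsilon=\frac1{kM^2N^2W}.$$

*Construction.* Place left vertex $a$ at $u_a=(aW,0)$ and right vertex $b$ at $v_b=(bNW,W)$. For each $(a,b)\in E$, take the *edge line* through $u_a$ and $v_b$. Its direction vector $(bN-a,1)$ has length at most $N^2$ and determines $(a,b)$.

Let $h_i=i$ for $i\le k_1$ and $h_i=W+i$ for $k_1<i\le k$. *Bundle $i$* consists of the $M$ lines
$$y=h_i+\varepsilon(jk+i)x,\qquad 0\le j<M.$$
All bundle slopes are distinct and lie in $(0,\varepsilon kM]\subset(0,N^{-2})$, so no two lines of the instance are parallel. Give bundle $i$ the label $i$, and give every edge line the label $1$.

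*Claim.* Any solution $C$ of cost at most $\rho T$ can be listed as $c_1,\dots,c_k$ so that $c_i$ has ordinate within $1/4$ of $h_i$ and is at distance at least $1/4$ from every line of the other bundles.

To see this, let $r=2\rho T/M\le1/(72k)$. At least half of bundle $i$ is within distance $r$ of $C$. So some center $c_i=(x,y)$ is within distance $r$, and hence within vertical distance $2r$, of at least $M/(2k)$ lines of this bundle. Two of these lines have indices $j$ differing by at least $M/(4k)$, so their slopes differ by at least $\varepsilon M/4$. This gives $\varepsilon M|x|/4\le4r$.

At abscissa $x$, every line of every bundle $i'$ therefore has ordinate within $\varepsilon kM|x|\le16kr$ of $h_{i'}$. It follows that $|y-h_i|\le18kr\le1/4$, so the $c_i$ are distinct. The lines of the other bundles are at vertical distance at least $1/2$ from $c_i$, and hence at distance at least $1/4$. This proves the claim.

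*A cover makes the promise hold.* Suppose a cover exists. Pad it to use both budgets exactly, and list its left vertices first. Put the $i$-th center at height $h_i$, directly above the $i$-th vertex. Each edge line then costs at most $k$ and each bundle line at most $1/M$, so $\tau\le T$.

Apply the claim to an optimal solution. At most $4T$ bundle lines are assigned to the center of another bundle. Including the edge lines, at most $5T\le\alpha M$ lines are mislabeled. Since every $|L_i|\ge M$, condition (1) holds. A $\rho$-approximation algorithm must therefore return a solution of cost at most $\rho T$.

*Such a solution reveals a cover.* The line of an edge $(a,b)$ contains a point $p$ within distance $\rho T$ of some $c_i$. If $i\le k_1$, the ordinate of $p$ has absolute value at most $\rho T+k+1\le2\rho T$. Hence
$$\|c_i-u_a\|\le\rho T+2N^2\rho T<W/2.$$
If $i>k_1$, the same argument gives $\|c_i-v_b\|<W/2$. The vertices are at least $W$ apart, so each center selects at most one vertex in this way. The selected vertices form a cover within the budgets.

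Running the algorithm and testing the selected vertices thus decides the cover instance, with polynomial overhead. $\square$
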